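# Adaptive Tempering When the Perfect Algorithm Never Stops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sequential Monte Carlo samplers choose each temperature so that the effective sample size (ESS) stays at a prescribed level. Their asymptotic theory compares them with a "perfect" algorithm that uses the exact ESS. We observe that the perfect algorithm never reaches the target if, for instance, the reference is Gaussian and the target is not sub-Gaussian, and we ask what the $N$-particle algorithm then does. We show that it stops and is consistent at its random stopping time. For Metropolis–Hastings mutations a moment condition suffices, with no mixing assumption. For well-mixed mutations no condition on the target is needed. For well-mixed mutations and polynomial tails we find the exact error: the normalising constant is underestimated, by a relative amount asymptotic to an explicit constant times $N^{-1/2}\log N\,\log\log\log N$. Every fixed ladder has an error that decays only as a power of $\log N$. Forbidding steps longer than half the remaining distance restores a central limit theorem at rate $N^{-1/2}$, with the variance of the infinite perfect ladder.

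## 1 Introduction

Sequential Monte Carlo (SMC) samplers [4] carry $N$ particles from a reference distribution $m$ to a target $\pi=Z^{-1}e^{-V}m$ through the distributions proportional to $e^{-\beta V}m$, $0\le\beta\le1$, and return an estimate $\widehat Z$ of $Z$. The ladder of inverse temperatures is usually built during the run [7, 14]. Each new value is the largest for which the ESS of the incremental weights is at least a fraction $\alpha$ of $N$. The run ends at the random stage $T_N$ at which $\beta=1$.

The asymptotic theory of this *practical* algorithm is due to Beskos, Jasra, Kantas and Thiery [2]. They compare it with a *perfect* algorithm, which applies the same rule to the exact distributions. For bounded $V$ they prove a weak law of large numbers (WLLN) and a central limit theorem (CLT) at each fixed stage. They leave open both unbounded potentials and the random stopping time.

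These two points together hide a change of behaviour. The perfect algorithm reaches $\beta=1$ only if $m(e^{-\beta V})<\infty$ for some $\beta>1$. Otherwise it ends up halving the remaining distance for ever. This article asks: *what does the practical algorithm do when the perfect algorithm never stops?*

To our knowledge this regime has not been studied. The bounds of [5] need bounded potentials. The analysis of ESS-based path selection in [10] assumes bounded weights and that every admissible path is finite. The non-adaptive bounds of [8, 10] and the variance analysis of [15] allow unbounded weights, but they need finite $\chi^2$-divergences between neighbouring distributions. In our regime no finite ladder ending at $\pi$ has this property.

### 1.1 Results and Structure

Theorem 4.1 proves a WLLN at time $T_N$ for $k$ Metropolis–Hastings steps per stage, with an arbitrary fixed proposal. Its only condition on the target is $\pi(|V|^p)<\infty$ for some $p>k$.

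The other results concern well-mixed mutations, such as $O(\log N)$ steps of a simultaneously geometrically ergodic family of kernels. Theorem 5.1 shows that $T_N=o_{\mathbb P}(\sqrt N)$ and $\widehat Z\to Z$ for *every* potential with $Z<\infty$. Theorem 5.2 gives the CLT for the capped rule. Theorem 6.1, the main result, gives the exact asymptotics of $T_N$ and $\widehat Z$ for polynomial tails.

For a Gaussian reference and a Student target with $\nu$ degrees of freedom, in any fixed dimension, the results read as follows. Throughout, $\varpi=3.14159\ldots$ denotes the circle constant.

| Ladder | Stages | Relative error $1-\widehat Z/Z$ |
|---|---|---|
| Any fixed ladder | $O(1)$ | $\sim\mathrm{const}\cdot(\log N)^{-\nu/2}$ |
| ESS rule | $\sim(0.89\ldots)\,\nu^{-1}\log N$ | $\sim\frac{2}{\varpi\nu}\sqrt{\frac{1-\alpha}{\alpha}}\;\frac{\log N\,\log\log\log N}{\sqrt N}$ |
| Capped ESS rule | $O(\log N)$ | centred Gaussian, of order $N^{-1/2}$ |

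Thus adaptation changes the rate of convergence. The practical algorithm is far better than any fixed ladder, yet it falls short of the $N^{-1/2}$ rate associated with its own limiting ladder.

Several ingredients are borrowed. Treating the mutation as exact goes back to [12], and coupling to independent particles is used in [8, 10]. Truncation of weights at $\sqrt N$ appears as an algorithm in [6]; here it is a device of proof. Reading the error of importance sampling as unseen target mass is in the spirit of [3]. Stable limits like the one in Lemma 6.1 are classical [1, 9].

Section 2 defines the algorithms and Section 3 gives examples. Sections 4–6 contain the results and their proofs, and Section 7 concludes.

## 2 Algorithm and Notations

### 2.1 Notations and definitions

Let $m$ be a probability measure on a standard Borel space $E$. Let $V:E\to\mathbb R$ be measurable and not $m$-a.s. constant, with $Z=m(e^{-V})<\infty$. We work with $U=\log(d\pi/dm)=-V-\log Z$ and index the path by the *remaining distance* $s=1-\beta$:
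$$\pi_s=z(s)^{-1}e^{-sU}\pi,\qquad z(s)=\pi(e^{-sU}),\qquad s\in[0,1].$$
Thus $\pi_1=m$ and $\pi_0=\pi$. The function $z$ is continuous and convex, with $z(0)=z(1)=1$. Hence $0<z_-\le z\le1$ for a constant $z_-$, and $\pi_s\le(m+\pi)/z_-$.

The function $\Lambda(s)=\pi|e^{-sU}-1|$ is continuous and increasing, with $\Lambda(0)=0$. Since $s\mapsto e^{-sU(x)}$ is monotone for each $x$,
$$\pi_s|e^{tU}-e^{t'U}|=\{\Lambda(s-t')-\Lambda(s-t)\}/z(s),\qquad0\le t'\le t\le s.\tag{2.1}$$
If $\pi(|U|^p)<\infty$ for some $p\in(0,1]$, then
$$\Lambda(s)\le Cs^p.\tag{2.2}$$
Indeed, $1-e^{-sU}\le(sU)^p$ where $U>0$, and $e^{-sU}-1\le se^{-U}$ elsewhere.

For a probability $\eta$ and an integrable $g>0$, put $\mathrm{ESS}(\eta,g)=\eta(g)^2/\eta(g^2)$, which is zero if $\eta(g^2)=\infty$. We will often use
$$1-\mathrm{ESS}(\eta,g)=\min_{a\in\mathbb R}\eta\big((1-ag)^2\big)\le\eta\big((g-1)^2\big)\le\eta|g^2-1|.\tag{2.3}$$
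The map $t\mapsto\mathrm{ESS}(\eta,e^{tU})$ is non-increasing, as noted in [2]. Its logarithm is $2\psi(t)-\psi(2t)$, where $\psi(t)=\log\eta(e^{tU})$ is convex. For $\eta=\pi_s$ it is strictly decreasing as long as it is positive.

The total variation distance, with values in $[0,1]$, is written $\|\cdot\|$. Constants $c,C>0$ may change from line to line and never depend on $N$, $n$ or $s$. We set $\ell=\frac12\log N$.

### 2.2 SMC Algorithm

Fix $\alpha\in(0,1)$ and Markov kernels $M_s$, measurable in $s$, with $\pi_sM_s=\pi_s$. The practical algorithm starts from $s_0^N=1$ and $N$ independent draws from $m$. Given particles $x_n^1,\dots,x_n^N$ with empirical measure $\eta_n^N$, it sets
$$\Delta_n^N=\sup\{t\in[0,s_n^N]:\mathrm{ESS}(\eta_n^N,e^{tU})\ge\alpha\},\qquad s_{n+1}^N=s_n^N-\Delta_n^N.\tag{2.4}$$
It then resamples multinomially with weights $e^{\Delta_n^NU}$ and moves each particle with $M_{s_{n+1}^N}$. None of this requires knowing $Z$.

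Let $\mathscr F_n$ be generated by the particles up to stage $n$, and put
$$T_N=\inf\{n:s_n^N=0\},\qquad R_n^N=\prod_{j<n}\eta_j^N(e^{\Delta_j^NU}).$$
The usual estimate $\widehat Z=\prod_{j<T_N}\eta_j^N(e^{-\Delta_j^NV})$ satisfies $\widehat Z/Z=R^N_{T_N}$. For the analysis we let the recursion continue after $T_N$.

The perfect ladder $(s_n,\Delta_n)$ is defined by (2.4) with $\pi_{s_n}$ in place of $\eta_n^N$. For bounded $V$ it is the ladder of [2].

**Lemma 2.1.** *There is $\delta>0$ such that*
$$\pi_s\big((e^{tU}-1)^2\big)\le(1-\alpha)/2\quad\text{whenever }0\le t\le\min(\delta,s/2).\tag{2.5}$$
*Consequently $s_n\le2^{1/\delta}2^{-n}$. The perfect ladder reaches $0$ if and only if $\pi(e^{\varepsilon U})<\infty$ for some $\varepsilon>0$. Otherwise $\Delta_n\le s_n/2$ for all $n$, with equality for large $n$.*

*Proof.* By (2.1) and (2.3), the left side of (2.5) is at most $\{\Lambda(s)-\Lambda(s-2t)\}/z_-$, and $\Lambda$ is uniformly continuous. This proves (2.5). By (2.3), $\Delta_n\ge\min(\delta,s_n/2)$, so all but at most $1/\delta$ steps at least halve $s_n$.

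If $\pi(e^{\varepsilon U})<\infty$, then $\pi_s((e^{sU}-1)^2)=\pi(e^{sU}-2+e^{-sU})/z(s)\to0$ as $s\to0$. Hence $\Delta_n=s_n$ eventually. If there is no such $\varepsilon$, then $\pi_s(e^{2tU})=\pi(e^{(2t-s)U})/z(s)=\infty$ for every $t>s/2$. ∎

## 3 Motivating Examples

### 3.1 Gaussian References

Let $m$ be a Gaussian measure on $\mathbb R^d$, such as a Laplace or variational approximation of $\pi$. If the perfect ladder is finite, then $d\pi/dm\in L^{1+\varepsilon}(m)$, and Hölder's inequality gives $\pi(e^{c|x|^2})<\infty$ for some $c>0$. The ladder is therefore infinite for every target that is not sub-Gaussian, including logistic, Laplace and Student laws.

For $m=\mathcal N(0,I_d)$ and the standard Student target,
$$U(x)=\tfrac12|x|^2-\tfrac{\nu+d}{2}\log(1+|x|^2/\nu)+\mathrm{const}.$$
Under $\pi$, the variable $|x|^2/2$ has a density asymptotic to a multiple of $u^{-1-\nu/2}$. By a change of variables, so does $U$.

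### 3.2 Bayesian Inference

If $m$ is a prior and $e^{-V}$ a bounded likelihood, the perfect ladder is finite and $V$ has all moments under $\pi$. However, $V$ is typically unbounded above, so the results of [2] do not apply. Theorem 4.1 covers this case as well.

## 4 Asymptotic Results for Metropolis–Hastings Mutations

### 4.1 Assumptions

Let $q$ be any Markov kernel and $r$ its Hastings ratio for $\pi$, in the general form of [16]. That is, $r(x,y)$ is the density of $\pi(dy)q(y,dx)$ with respect to $\pi(dx)q(x,dy)$ on the symmetric set where these measures are equivalent, and $r=0$ elsewhere. Let $P_s$ be the $\pi_s$-reversible kernel that proposes from $q$ and accepts with probability
$$a_s(x,y)=1\wedge r(x,y)e^{-s(U(y)-U(x))}.$$

**(A1)** $M_s=P_s^k$ for a fixed $k\ge1$.

No irreducibility is assumed. Unlike [2], we do not tune $q$ on the particles.

### 4.2 Weak Law of Large Numbers

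**Theorem 4.1.** *Assume (A1), and let $\varphi$ be bounded and measurable. The following limits hold in probability.*

*(i) For each $n$, $s_n^N\to s_n$, $R_n^N\to z(s_n)$ and $\eta_n^N(\varphi)\to\pi_{s_n}(\varphi)$.*

*(ii) If $\pi(|V|^p)<\infty$ for some $p>k$, then $\mathbb P(T_N\le C\log N)\to1$, $\widehat Z\to Z$ and $\eta^N_{T_N}(\varphi)\to\pi(\varphi)$.*

*Proof.* We follow the estimate of $\pi$ that would result from jumping to the target at once,
$$\Gamma_n^N(f)=R_n^N\,\eta_n^N(e^{s_n^NU}f).$$
With $Q_sf=e^{-sU}P_s(e^{sU}f)$, we have $\pi Q_s=\pi$ and
$$\mathbb E[\Gamma_{n+1}^N(f)\mid\mathscr F_n]=\Gamma_n^N\big(Q_{s_{n+1}^N}^kf\big).\tag{4.1}$$
The kernel $Q_s$ is the sum of $q(x,dy)\{e^{s(U(y)-U(x))}\wedge r(x,y)\}$ and a rejection atom. For every $s$ it is therefore dominated by
$$\bar Q(x,dy)=q(x,dy)\,r(x,y)+\delta_x(dy),$$
and $\pi\bar Q\le2\pi$. Since $\mathbb E\Gamma_0^N=\pi$, we obtain a bound that holds however the temperatures are adapted:
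$$\mathbb E\,\Gamma_n^N(f)\le2^{kn}\pi(f),\qquad f\ge0.\tag{4.2}$$

*Part (i).* We prove by induction that $s_n^N\to s_n$ and that $\Gamma_n^N(f)\to\pi(f)$ for all $f\in L^1(\pi)$. The case $n=0$ is the ordinary WLLN. Assume the claim at rank $n$.

As $\varepsilon\to0$, the supremum of $|e^{-sU}-e^{-s_nU}|$ over $s\in[0,1]$ with $|s-s_n|\le\varepsilon$ tends to zero in $L^1(\pi)$. Since $R_n^N\eta_n^N(\varphi)=\Gamma_n^N(e^{-s_n^NU}\varphi)$, the other two limits in (i) follow at rank $n$.

Next we treat the step. Bracket $e^{(t-s_n^N)U}$ between exponentials with fixed exponents, separately on $\{U>0\}$ and $\{U\le0\}$, and truncate if the limit is infinite. This gives
$$R_n^N\eta_n^N(e^{tU})\to\pi(e^{(t-s_n)U})\in(0,\infty]$$
for all $t\ge0$, except possibly when $t-s_n=\sup\{a:\pi(e^{aU})<\infty\}$. Hence $\mathrm{ESS}(\eta_n^N,e^{tU})\to\mathrm{ESS}(\pi_{s_n},e^{tU})$ for all but at most one $t\in(0,s_n)$. The limit is above $\alpha$ for $t<\Delta_n$ and below $\alpha$ for $t>\Delta_n$. By monotonicity, $s_{n+1}^N\to s_{n+1}$.

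Finally we treat the mutation. Each of the two parts of $Q_s$ has a density in $[0,1]$, continuous in $s$, with respect to the corresponding part of $\bar Q$. So $s\mapsto Q_s^kf(x)$ is continuous wherever $\bar Q^k|f|(x)<\infty$. By dominated convergence,
$$\pi\Big(\sup_{|s-s_{n+1}|\le\varepsilon}|Q_s^kf-Q_{s_{n+1}}^kf|\Big)\to0\qquad(\varepsilon\to0).$$
The right side of (4.1) therefore tends to $\pi(f)$.

If $f$ is bounded and supported where $|U|$ is bounded, the conditional variance of $\Gamma_{n+1}^N(f)$ is $O((R_{n+1}^N)^2/N)$. The sequence $R_{n+1}^N\le\Gamma_n^N(1+e^{-U})$ is tight, so $\Gamma_{n+1}^N(f)\to\pi(f)$. Such functions are dense in $L^1(\pi)$, and (4.2) completes the induction.

*Part (ii).* Choose $\theta\in(k/p,1)$ and $K>2^{1/\delta}$. Put $u_n=2^{\theta n}$ and
$$H_n=(1+e^{-U/2})\mathbf 1_{\{|U|>u_n\}},\qquad D_n^N=K2^{-n}u_n+\Gamma_n^N(\bar Q^kH_n).$$
Since $\pi(e^{-U})=1$, we have $\pi(H_n)\le Cu_n^{-p}$. By (4.2), $\mathbb ED_n^N\le C\lambda^n$ for some $\lambda<1$.

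Take $n$ large enough that $K2^{-n}u_n\le1/2$, and suppose that
$$s:=s_n^N\le K2^{-n},\qquad R_n^N\ge1/2.\tag{4.3}$$
Let $t\le s$. On $\{|U|\le u_n\}$ we have $|e^{tU}-1|\le2su_n$ and $1\le2e^{sU}$. Off this set, both $|e^{tU}-1|$ and $1$ are at most $e^{sU}H_n$. As $H_n\le\bar Q^kH_n$,
$$\eta_n^N|e^{tU}-1|\le2D_n^N.\tag{4.4}$$

We also compare $M_t$ with $M_0$. Suppose $|U(x)|\le u_n$. Then $|a_t(x,y)-a_0(x,y)|$ is at most $2su_n$ if $|U(y)|\le u_n$, and at most $2r(x,y)H_n(y)$ otherwise. Hence
$$\|P_t(x,\cdot)-P_0(x,\cdot)\|\le2su_n+2\bar QH_n(x),$$
and this holds trivially when $|U(x)|>u_n$. Telescoping over the $k$ steps, with $P_0\le\bar Q$ and $\bar Q^j\le\bar Q^k$ for $j\le k$, gives
$$\|M_t(x,\cdot)-M_0(x,\cdot)\|\le2k\{su_n+\bar Q^kH_n(x)\}.$$
Use this bound on $\{|U|\le u_n\}$ and the bound $1$ elsewhere. The integral of the left side against $\eta_n^N$ is then at most $8kD_n^N$.

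Together with (2.3), (4.4) and $\eta_n^N(f^2)\le N\eta_n^N(|f|)^2$, this shows that (4.3) implies:

- (a) $|R_{n+1}^N/R_n^N-1|\le2D_n^N$;
- (b) $s_{n+1}^N\le s_n^N/2$ if $2D_n^N\le1-\alpha$;
- (c) $s_{n+1}^N=0$ if $4N(D_n^N)^2\le1-\alpha$;
- (d) $|\mathbb E[\eta_{n+1}^N(f)\mid\mathscr F_n]-\eta_n^N(M_0f)|\le CD_n^N$ for $|f|\le1$.

Fix a small $\varepsilon>0$. Choose $n_0$ so large that $\sum_{n\ge n_0}\mathbb ED_n^N\le\varepsilon^2$ and that $|z(s_{n_0})-1|$ and $\|\pi_{s_{n_0}}-\pi\|$ are below $\varepsilon$. By (i) and Markov's inequality, with probability at least $1-\varepsilon-o(1)$ we have
$$s_{n_0}^N\le K2^{-n_0},\qquad|R_{n_0}^N-1|\le\varepsilon,\qquad\sum_{n\ge n_0}D_n^N\le\varepsilon.$$
On this event, (a) and (b) propagate (4.3) to all $n\ge n_0$ and give $|R_n^N-1|\le C\varepsilon$.

For $L=\lceil\log N/\log(1/\lambda)\rceil$ we have $\mathbb ED_L^N\le C/N$. So (c) gives $T_N\le L+1$ outside a further event of vanishing probability. Since $\varepsilon$ is arbitrary, the first two claims follow.

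For the last claim let $|\varphi|\le1$. On the same event, (d) gives, for $n_0\le n\le L+1$,
$$\eta_n^N(\varphi)=\eta_{n_0}^N(M_0^{n-n_0}\varphi)+O(\varepsilon)+\mathcal M_n.$$
Here $\mathcal M_n$ is a sum of martingale differences with $\mathbb E\mathcal M_n^2\le n/N$. Thus $\max_{n\le L+1}|\mathcal M_n|\to0$ in probability.

By Rota's theorem [13], if $P$ is $\pi$-reversible and $f$ is bounded, then $P^{2j}f$ converges $\pi$-a.e. Apply this with $P=P_0$ to $\varphi$ and $P_0\varphi$. It shows that $\{M_0^j\varphi\}_{j\ge0}$ is covered by finitely many brackets of bounded functions, each of width at most $\varepsilon$ in $L^1(\pi_{s_{n_0}})$. By (i) and $\pi M_0=\pi$,
$$\sup_j|\eta_{n_0}^N(M_0^j\varphi)-\pi(\varphi)|\le C\varepsilon+o_{\mathbb P}(1).$$
This handles $T_N\ge n_0$. For each $n<n_0$, part (i) shows that $\mathbb P(T_N=n)\to0$ if $s_n>0$, and that $\eta_n^N(\varphi)\to\pi(\varphi)$ if $s_n=0$. ∎

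## 5 Asymptotic Results for Well-Mixed Mutations

### 5.1 Assumptions

From now on the kernels may depend on $N$.

**(A2)** $\sup_s\|M_s(x,\cdot)-\pi_s\|\le\zeta_N(x)$, where $N^2(m+\pi)(\zeta_N)\to0$.

Suppose $\|P_s^j(x,\cdot)-\pi_s\|\le A(x)\lambda^j$ for all $s$, with $\lambda<1$ and $(m+\pi)(A)<\infty$. Then (A2) holds for $M_s=P_s^{\lceil C\log N\rceil}$ with $C$ large enough. In the Student example one may use an independence sampler whose proposal is Student with at most $\nu$ degrees of freedom. Indeed, $\pi_s\le(m+\pi)/z_-$ then gives $P_s(x,\cdot)\ge c\,\pi_s$, as in [11].

We prove the results below for *exact mutation*, $M_s(x,\cdot)=\pi_s$, and transfer them to (A2) by Lemma 5.2. The final particles are then independent draws from $\pi$, so we study only $\widehat Z$ and $T_N$.

Write $\mathbb P_s,\mathbb E_s$ for a single stage in which $\eta^N$ is the empirical measure of $N$ independent draws from $\pi_s$. Its step is $\Delta$, and we put $s'=s-\Delta$ and $g=e^{\Delta U}$. In an expression such as $\pi_s(g)$ the random $\Delta$ is held fixed. A subscript $n$ on a single-stage quantity denotes its value at stage $n$.

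We use one maximal inequality. Let $f_t(x)$ be continuous in $t$ on an interval, with $|f_t|\le F$. Suppose it is non-decreasing in $t$ on $\{U>0\}$ and non-increasing on $\{U\le0\}$. Then, with a universal constant,
$$\mathbb E_s\sup_tN\,|(\eta^N-\pi_s)(f_t)|^2\le C\,\pi_s(F^2).\tag{5.1}$$
On each of the two sets the subgraphs are nested and so form a VC class of index two. Thus (5.1) follows from [17, Theorems 2.6.7 and 2.14.1].

### 5.2 Weak Law of Large Numbers

**Theorem 5.1.** *Assume (A2).*

*(i) For every potential $V$ with $Z<\infty$, $T_N/\sqrt N\to0$ and $\widehat Z\to Z$ in probability.*

*(ii) If $u^\kappa\pi(U>u)$ is non-increasing for large $u$, for some $\kappa>0$, then $T_N=O_{\mathbb P}(\log N)$ and $\widehat Z/Z-1=O_{\mathbb P}(N^{-1/2}\log^2N)$.*

The path has finite length $\Lambda(1)$. We show that a typical stage covers a length of at least $cN^{-1/2}$. We then show that each stage makes an error of order $N^{-1/2}$, apart from a tail term whose sum is controlled by telescoping.

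**Lemma 5.1.** *For $t\le s$,*
$$\mathbb P_s(\Delta<t)\le(1-\alpha)^{-1}\pi_s\big((e^{tU}-1)^2\wedge N\big).\tag{5.2}$$
*In particular,*
$$\mathbb P_s\big(\Delta\ge\min(\delta,s/2)\big)\ge1/2.\tag{5.3}$$
*Under exact mutation, $\mathbb ET_N=o(\sqrt N)$. If $\pi(|U|^p)<\infty$ for some $p>0$, then $\mathbb ET_N=O(\log N)$.*

*Proof.* If $\Delta<t$, then $\eta^N((e^{tU}-1)^2)>1-\alpha$ by (2.3). This remains true after truncating the integrand at $N$, since one truncated term already contributes $1$. Markov's inequality gives (5.2), and (2.5) gives (5.3).

Now use $(e^{tU}-1)^2\wedge N\le\sqrt N|e^{tU}-1|$ and (2.1) in (5.2). With probability at least $1/2$, a stage either ends the run or lowers $\Lambda(s)$ by at least $(1-\alpha)z_-/(2\sqrt N)$. Apply (5.3) while $s>\tau$, and this second bound afterwards. For every $\tau\in(0,1]$ we get
$$\mathbb ET_N\le C\{1+\log(1/\tau)+\sqrt N\,\Lambda(\tau)\}.$$
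Letting $N\to\infty$ and then $\tau\to0$ gives the first estimate. For the second, take $p\le1$ and $\tau=N^{-1/(2p)}$ in (2.2). ∎

**Lemma 5.2.** *Under (A2), the algorithm can be coupled with its exact-mutation version so that the two agree up to time $T_N$ with probability tending to one.*

*Proof.* Since the ESS is at least $\alpha$, each normalised weight is at most $(\alpha N)^{-1/2}$. If the systems agree up to stage $n$, a maximal coupling of the next generation therefore fails with probability at most $N(\alpha N)^{-1/2}\sum_i\zeta_N(x_n^i)$. Sum over $n<T_N$ in the exact system, noting that $\{n<T_N\}\in\mathscr F_{n-1}$. The total failure probability is at most $CN^{3/2}(m+\pi)(\zeta_N)\,\mathbb ET_N\to0$. ∎

Define the *missed mass* $\mu$ of a stage and the truncated second moment $v$ by
$$\mu=\frac{\pi_s\big((g-\sqrt N)_+\big)}{\pi_s(g)},\qquad v(t)=\pi_s\big((e^{2tU}\wedge N)\mathbf 1_{\{U>0\}}\big).$$

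**Lemma 5.3.** *There is an event $\mathcal G$ with $\mathbb P_s(\mathcal G^c)\le e^{-cN}$ such that, for all $j\ge1$,*
$$\mathbb P_s(\mathcal G,\,v(\Delta)>j)\le Ce^{-j/2},\qquad\mathbb E_s\Big[\Big|\frac{\eta^N(g)}{\pi_s(g)}-1+\mu\Big|\,\mathbf 1_{\mathcal G}\Big]\le\frac C{\sqrt N}.$$

*Proof.* Choose $u_0>0$ with $\sup_s\pi_s(U>u_0)\le\alpha/8$, and let $\mathcal G=\{\eta^N(U>u_0)\le\alpha/4\}$. Hoeffding's inequality bounds $\mathbb P_s(\mathcal G^c)$. On $\mathcal G$, Cauchy–Schwarz and the ESS constraint give
$$\eta^N(g)\le e^{u_0}+\{\alpha\,\eta^N(g^2)/4\}^{1/2}\le e^{u_0}+\eta^N(g)/2.$$
Hence $\eta^N(g^2)\le C_0:=4e^{2u_0}/\alpha$.

The function $v$ is continuous and non-decreasing, with $v(0)\le1$. Let $t_j=\max\{t\le s:v(t)\le j\}$. If $v(\Delta)>j$, then $\Delta>t_j$ and $v(t_j)=j$. In that case
$$S_j=\eta^N\big((e^{2t_jU}\wedge N)\mathbf 1_{\{U>0\}}\big)$$
is at most $C_0$ on $\mathcal G$. But $S_j$ is a sum of independent $[0,1]$-valued variables with total mean $j$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb P_s(S_j\le C_0)\le e^{C_0-j/2}$. This is the first bound.

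For the second, write
$$\pi_s(g)\Big\{\frac{\eta^N(g)}{\pi_s(g)}-1+\mu\Big\}=(\eta^N-\pi_s)(g\wedge\sqrt N)+\eta^N\big((g-\sqrt N)_+\big).$$
Here $\pi_s(g)=z(s')/z(s)\ge z_-$, and the last term is at most $C_0/\sqrt N$ on $\mathcal G$. By (5.1), the variable $\sup_{t\le t_j}|(\eta^N-\pi_s)(e^{tU}\wedge\sqrt N)|$ has $L^2$-norm at most $C\sqrt{j/N}$.

Split according to the least integer $j\ge1$ with $v(\Delta)\le j$, and apply Cauchy–Schwarz. The first term then contributes at most $C\sum_je^{-j/4}\sqrt{j/N}$. ∎

*Proof of Theorem 5.1.* The product of $\pi_{s_n^N}(g_n)$ over $n<T_N$ telescopes to $z(0)/z(1)=1$. With probability at least $1-e^{-cN}\mathbb ET_N$, all the events $\mathcal G_n$, $n<T_N$, occur. By Lemma 5.3,
$$\widehat Z/Z=\prod_{n<T_N}(1-\mu_n+e_n),\qquad\sum_{n<T_N}|e_n|=O_{\mathbb P}(\mathbb ET_N/\sqrt N)=o_{\mathbb P}(1).$$
Since $g>\sqrt N$ forces $U>\ell$,
$$z(s')\mu=\pi\big((e^{-s'U}-\sqrt Ne^{-sU})_+\big)\le\pi\big((e^{-s'U}-e^{-sU})\mathbf 1_{\{U>\ell\}}\big).$$
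These bounds telescope, so $\sum_n\mu_n\le\pi(U>\ell)/z_-\to0$. Expanding the product gives
$$1-\widehat Z/Z=(1+o_{\mathbb P}(1))\sum_{n<T_N}\mu_n+O_{\mathbb P}(\mathbb ET_N/\sqrt N).\tag{5.4}$$
With Lemma 5.1 this proves (i).

In (ii), $U$ has moments of every order below $\kappa$, so $\mathbb ET_N=O(\ell)$. It suffices to show that $\mathbb E_s[\mu\mathbf 1_{\mathcal G}]\le C\ell/\sqrt N$.

If $\Delta\le s/2$, then $\mu\le\pi_s(g^2)/(z_-\sqrt N)\le C/\sqrt N$. Otherwise let $u=\ell/\Delta$, so that $u\ge\ell$ and $su\le2\ell$. The hypothesis gives
$$\pi(u<U\le u+1/s)\ge\{1-(1+1/(su))^{-\kappa}\}\,\pi(U>u)\ge c\,\pi(U>u)/\ell.$$
Therefore
$$z(s')\mu\le\sqrt Ne^{-su}\pi(U>u)\le C\ell\sqrt N\,\pi_s(U>u)\le C\ell\,v(\Delta)/\sqrt N,$$
and Lemma 5.3 concludes the proof. ∎

### 5.3 Central Limit Theorem for a Capped Rule

The last proof shows that the missed mass can exceed $C/\sqrt N$ only on steps longer than $s/2$. An infinite perfect ladder never takes such steps. This suggests the *capped algorithm*: use the step $\min(\Delta_n^N,s_n^N/2)$ for $n<L_N$, and then jump to $s=0$.

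**Theorem 5.2.** *Assume (A2), that the perfect ladder is infinite, and that $\pi(|V|^p)<\infty$ for some $p>0$. There is a constant $A_p$ such that, if $A_p\log N\le L_N\le\sqrt N$, the capped algorithm satisfies*
$$\sqrt N\,(\widehat Z/Z-1)\Rightarrow\mathcal N\Big(0,\sum_{n\ge0}\sigma_n^2\Big),\qquad\sigma_n^2=\mathrm{ESS}(\pi_{s_n},e^{\Delta_nU})^{-1}-1,$$
*and the series converges.*

*Proof.* The coupling of Lemma 5.2 applies unchanged up to stage $L_N$, which is all that $\widehat Z$ uses. Take $p\le1$. The capped step still satisfies (5.3), so $-\log_2s_n^N+1/\delta$ stochastically dominates a binomial $(n,1/2)$ variable. By (2.2),
$$\mathbb E\,\Lambda(s_n^N)^{1/2}\le C\lambda^n,\qquad\lambda=(1+2^{-p/2})/2.$$

Write $\widehat Z/Z=\prod_{n\le L_N}(1+\xi_n)$, where $\xi_n=\eta_n^N(g_n)/\pi_{s_n^N}(g_n)-1$. Apply (5.1) to $f_t=e^{tU}-1$, $t\le s/2$, whose envelope has squared norm at most $\Lambda(s)/z_-$. This gives $\sqrt N\,\mathbb E|\xi_n|\le C\lambda^n$ for $n<L_N$.

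For the final jump, (2.1) gives $\mathbb E|\xi_{L_N}|\le C\lambda^{L_N}$, which is $O(1/N)$ if $A_p=1/\log(1/\lambda)$. Also $\sigma_n^2\le C\Lambda(s_n)$ is summable. It therefore suffices to show that finitely many of the $\sqrt N\xi_n$ converge jointly to independent $\mathcal N(0,\sigma_n^2)$ variables.

Fix $n$ and work under $\mathbb P_s$ along any deterministic sequence $s\to s_n$. For fixed $t<s_n/2$, the weight $e^{tU}$ has bounded moments of some order above two. So its empirical ESS converges, and its empirical mean obeys Lyapunov's CLT. Since $\Delta_n\le s_n/2$, monotonicity of the ESS shows that the capped step tends to $\Delta_n$.

Let $t_0=\Delta_n-\varepsilon$ and $t_1=\min(\Delta_n+\varepsilon,s/2)$. The family $e^{tU}-e^{t_0U}$, $t_0\le t\le t_1$, has an envelope with squared norm at most $\pi_s|e^{2t_1U}-e^{2t_0U}|$. By (2.1), this tends to zero with $\varepsilon$, uniformly in $N$. Combining (5.1) with the CLT at $t_0$ and letting $\varepsilon\to0$ gives $\sqrt N\xi_n\Rightarrow\mathcal N(0,\sigma_n^2)$ under $\mathbb P_s$.

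By induction $s_n^N\to s_n$. The conditional characteristic function of $\sqrt N\xi_n$ given $\mathscr F_{n-1}$ therefore converges in probability to the Gaussian one. Joint convergence follows by successive conditioning. ∎

## 6 Polynomial Tails

### 6.1 Assumptions

We return to the unmodified rule (2.4).

**(A3)** Under $\pi$, the law of $U$ has a density $f$ on some right half-line, and $f(u)\sim c_0u^{-1-\kappa}$ as $u\to\infty$, with $c_0,\kappa>0$.

The Student example satisfies (A3) with $\kappa=\nu/2$. Under (A3) the perfect ladder is infinite and (2.2) holds for some $p$. By Lemma 5.1, $\mathbb ET_N\le C\ell$ under exact mutation.

### 6.2 Exact Asymptotics

**Theorem 6.1.** *Assume (A2) and (A3). Then, in probability,*
$$\frac{T_N}{\log N}\to\frac1{2\kappa}\int_0^1\frac{dt}{\log(1+1/t)},$$
$$\frac{\sqrt N}{\log N\,\log\log\log N}\Big(1-\frac{\widehat Z}Z\Big)\to\frac1{\varpi\kappa}\sqrt{\frac{1-\alpha}\alpha}.$$

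By (5.4), the task is to evaluate the total missed mass. Throughout, $N$ is large. Define the *height* of a stage by
$$h=\log\big(c_0\sqrt N\,s^\kappa\ell^{-1-\kappa}\big).$$
It starts at $\ell-O(\log\ell)$ and never exceeds $\ell$.

Let $Y=sU$. A step $\rho s$, with $\rho\in(0,1]$, has weight $e^{\rho Y}$, which equals $\sqrt N$ at $Y=y_\rho:=\ell/\rho$. Under $\pi_s$, the tail density of $Y$ is $f_s(y)=e^{-y}f(y/s)/(s\,z(s))$. Hence
$$Nf_s(y_\rho+t)=\frac{1+o(1)}{z(s)}\,b(\rho)\,(1+t/y_\rho)^{-1-\kappa}e^{-t},\qquad b(\rho):=\rho^{1+\kappa}e^{h+\ell-\ell/\rho},\tag{6.1}$$
where $o(1)\to0$ as $(y_\rho+t)/s\to\infty$. The function $b$ increases continuously from $0$ to $e^h$.

Put $\hat\rho=\Delta/s$ and $B=b(\hat\rho)$, and let $h'$ be the next height. Then
$$h'=h+\kappa\log(1-\hat\rho),\qquad\ell\,\frac{1-\hat\rho}{\hat\rho}=h-\log B+(1+\kappa)\log\hat\rho.\tag{6.2}$$
Since $y_{\hat\rho}/s\ge\ell$, the error in (6.1) is uniform over $t\ge0$. Integration gives
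$$\sqrt N\mu=\frac{1+o(1)}{z(s')}\,B\int_0^\infty\big(e^{-(1-\hat\rho)t}-e^{-t}\big)(1+\hat\rho t/\ell)^{-1-\kappa}\,dt.\tag{6.3}$$
Likewise $v(\Delta)\ge N\pi_s(Y>y_{\hat\rho})\ge cB$. By Lemma 5.3,
$$\mathbb P_s(\mathcal G,\,B>j)\le Ce^{-cj}.\tag{6.4}$$

**Lemma 6.1.** *Assume (A3).*

*(a) $\mathbb E_s[\sqrt N\mu\,\mathbf 1_{\mathcal G}]\le C\ell/(1+h_+)$.*

*(b) For each $\rho_0\in(1/2,1)$ there is $C$ such that $\mathbb P_s(\hat\rho<\rho)\le C\{\Lambda(s)+b(\rho)\}$ for all $\rho\in[\rho_0,1]$.*

*(c) Let $s$ vary with $N$ so that $h\to\infty$ and $h/\ell\to0$. Then $B\Rightarrow\{2(1-\alpha)/(\varpi\alpha)\}^{1/2}|W|$, with $W$ standard normal, and*
$$\mathbb E_s[B\mathbf 1_{\mathcal G}]\to\bar b:=\frac2\varpi\sqrt{\frac{1-\alpha}\alpha}.$$

*Proof.* (a) If $\hat\rho\le1/2$, the integral in (6.3) is at most $2$. Otherwise it is at most $\min\{1/(1-\hat\rho),\,2\ell/\kappa\}$, and (6.2) gives $2\ell(1-\hat\rho)\ge h-\log B-C$. The integral is then at most
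$$\frac{C\ell}{1+(h-\log B)_+}\le\frac{C\ell\,(1+\log_+B)}{1+h_+}.$$
The last bound also covers the first case, since $h\le\ell$. Now apply (6.4).

(b) Let $a=\rho_0-1/2$. Choose $y_*\ge(1+\kappa)/a$ such that $f(u)\le2c_0u^{-1-\kappa}$ for $u\ge y_*$. For $y\ge y_*$, the function $y^{-1-\kappa}e^{(2\rho-1)y}$ has logarithmic derivative at least $a$. Comparing with the value at $y_\rho$ on either side of that point, we get
$$(e^{2\rho y}\wedge N)\,f_s(y)\le C\,b(\rho)\,e^{-a|y-y_\rho|},\qquad y\ge y_*.\tag{6.5}$$
On the remaining region, (2.1) gives
$$\pi_s\big((e^{\rho Y}-1)^2\mathbf 1_{\{Y<y_*\}}\big)\le e^{y_*}\pi_s|e^{\rho Y}-1|\le C\Lambda(s).\tag{6.6}$$
Insert both bounds in (5.2).

(c) Fix $w>0$ and let $\rho$ solve $b(\rho)=w$. Then $s\to0$. Also $\rho\to1$, because $b(\rho_1)\to0$ for each fixed $\rho_1<1$. Fix $\lambda>0$. By (6.1), (6.5), (6.6) and dominated convergence,
$$N\pi_s\Big(1-e^{-\lambda(e^{\rho Y}-1)^2/N}\Big)\to w\int_{\mathbb R}\big(1-e^{-\lambda e^{2t}}\big)e^{-t}\,dt=w\sqrt{\varpi\lambda}.$$
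So the Laplace transform of $S=\eta^N((e^{\rho Y}-1)^2)$ tends to $e^{-w\sqrt{\varpi\lambda}}$. Since $\mathbb Ee^{-\lambda/W^2}=e^{-\sqrt{2\lambda}}$, this means $S\Rightarrow\varpi w^2/(2W^2)$.

By (2.1), $\eta^N(e^{\rho Y})\to1$. Hence $\mathrm{ESS}(\eta^N,e^{\rho Y})^{-1}=1+S+o_{\mathbb P}(1)$, and
$$\mathbb P_s(B\ge w)=\mathbb P_s\big(\mathrm{ESS}(\eta^N,e^{\rho Y})\ge\alpha\big)\to\mathbb P\Big(\frac{\varpi w^2}{2W^2}\le\frac{1-\alpha}\alpha\Big).$$
This is the stated limit law. The means converge by (6.4). ∎

*Proof of Theorem 6.1.* By Lemma 5.2 we may assume exact mutation.

**Step 1: the heights move almost deterministically.** Fix $\varepsilon\in(0,1/2)$. We claim that, with probability tending to one,

- every stage $n<T_N$ satisfies $\mathcal G_n$ and $B_n\le\ell^2$;
- every stage with $\sqrt\ell\le h_n\le(1-\varepsilon)\ell$ satisfies $B_n\ge\ell^{-2}$ and $\hat\rho_n\ge1/2$.

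Since $\mathbb ET_N\le C\ell$, it suffices that each stage fail with conditional probability $O(\ell^{-2})$. For the first item this follows from Lemma 5.3 and (6.4).

For the second, put $\rho_0=1/(2-\varepsilon/2)$. Then $b(\rho_0)\le e^{-\varepsilon\ell/2}$, so the solution of $b(\rho)=\ell^{-2}$ lies in $[\rho_0,1]$. At these heights $s$, and hence $\Lambda(s)$, is at most a negative power of $N$. Lemma 6.1(b) now gives the claim.

On this event, (6.2) gives, uniformly over the stages with $\sqrt\ell\le h_n\le(1-\varepsilon)\ell$,
$$1-\hat\rho_n=(1+o(1))\frac{h_n}{h_n+\ell},\qquad h_n-h_{n+1}=\kappa\log(1+\ell/h_n)+o(1).\tag{6.7}$$
If $h_n>(1-\varepsilon)\ell$, then (6.2) and $B_n\le\ell^2$ give $1-\hat\rho_n\ge c$. So every drop from a height of at least $\sqrt\ell$ is $O(\log\ell)$.

**Step 2: the number of stages.** By (6.7) and a Riemann sum, the number of stages with $\varepsilon\ell\le h_n\le(1-\varepsilon)\ell$ is
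$$(1+o_{\mathbb P}(1))\,\frac\ell\kappa\int_\varepsilon^{1-\varepsilon}\frac{dt}{\log(1+1/t)}.$$
Halving $s$ lowers the height by $\kappa\log2$. By (5.3), the expected number of stages with heights in an interval of length $x$ is therefore at most $C(1+x)$. By Lemma 6.1(b) with $\rho=1$, a stage whose height is below a suitable negative constant ends the run with probability at least $1/2$.

The expected number of stages with negative height is thus $O(1)$. The expected number outside $[\varepsilon\ell,(1-\varepsilon)\ell]$ is at most $C(1+\varepsilon\ell)$, with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ proves the first limit.

**Step 3: high and low stages are negligible.** Put $\omega=(\log\log\ell)^{1/2}$. By Lemma 6.1(a), the stages with $h_n>\ell/\omega$ contribute at most $C\omega\,\mathbb ET_N=o(\ell\log\log\ell)$ to $\mathbb E\sum_n\sqrt N\mu_n\mathbf 1_{\mathcal G_n}$.

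For $h<\sqrt\ell$, take $\rho=1-\ell^{-1/4}$ in Lemma 6.1(b). Then $b(\rho)\le\exp(\sqrt\ell-\ell^{3/4})\to0$. So with probability at least $1/2$ the height drops by at least $\frac\kappa4\log\ell$. Each half-open interval of that length below $\sqrt\ell$ therefore contains at most two stages on average. By Lemma 6.1(a) and Step 2, the stages with $h_n<\sqrt\ell$ contribute at most
$$C\ell\Big(1+\sum_{0\le j\le\sqrt\ell}\frac1{1+j\frac\kappa4\log\ell}\Big)=O(\ell).$$

**Step 4: the main contribution.** Let $I=\{n:\sqrt\ell\le h_n\le\ell/\omega\}$. On the event of Step 1, uniformly over $n\in I$, we have $1-\hat\rho_n\sim h_n/\ell\to0$ and $\ell(1-\hat\rho_n)\to\infty$. Also $z(s_{n+1}^N)\to1$. Rescaling $t$ by $1-\hat\rho_n$ in (6.3) gives
$$\sqrt N\mu_n=(1+o(1))\,\ell B_n/h_n.\tag{6.8}$$

Let $\Phi(h)=\log\log(\ell/h)$, so that $\Phi'(h)=-1/\{h\log(\ell/h)\}$. For $n\in I$, the drop in (6.7) is $(1+o(1))\kappa\log(\ell/h_n)$, which is $o(h_n)$. Hence
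$$\Phi(h_{n+1})-\Phi(h_n)=(1+o(1))\,\kappa/h_n.$$
Because the drops are $O(\log\ell)$, the run enters $I$ at a height asymptotic to $\ell/\omega$ and leaves it at a height asymptotic to $\sqrt\ell$. Telescoping gives
$$\sum_{n\in I}\frac1{h_n}=(1+o_{\mathbb P}(1))\,\frac{\log\log\ell}\kappa.\tag{6.9}$$

The height $h_n$ is $\mathscr F_{n-1}$-measurable. By (6.4), the martingale sum
$$\sum_{n\in I}\frac{B_n\mathbf 1_{\mathcal G_n}-\mathbb E[B_n\mathbf 1_{\mathcal G_n}\mid\mathscr F_{n-1}]}{h_n}$$
has second moment at most $C\,\mathbb ET_N/\ell=O(1)$. Lemma 6.1(c) holds along every sequence of heights in $[\sqrt\ell,\ell/\omega]$, so the conditional means tend to $\bar b$ uniformly over $I$.

Combining this with (6.8), (6.9) and Step 3 gives
$$\sqrt N\sum_{n<T_N}\mu_n=(1+o_{\mathbb P}(1))\,\frac{\bar b}\kappa\,\ell\log\log\ell.$$
The remainder in (5.4) is $O_{\mathbb P}(\ell/\sqrt N)$, which is of smaller order. Substituting $\ell=\frac12\log N$ and the value of $\bar b$ completes the proof. ∎

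### 6.3 Comparison with Fixed Ladders

**Proposition 6.1.** *Assume (A2) and (A3). Run the sampler on a finite deterministic ladder, independent of $N$, whose last step goes from $s>0$ to $0$. Then, in probability,*
$$(\log N)^\kappa\,(1-\widehat Z/Z)\to c_0s^\kappa/\kappa.$$

*Proof.* The coupling of Lemma 5.2 still applies. Bounding the normalised weights by $1$, it fails with probability $O(N^2(m+\pi)(\zeta_N))$.

Every weight before the last has a finite moment of some order above one. By the Marcinkiewicz–Zygmund law, the corresponding factors have relative error $O_{\mathbb P}(N^{-c})$.

Split the last normalised factor $\eta^N(e^{sU})/\pi_s(e^{sU})$ into three parts.

- The part with $sU>\log N$ vanishes with probability tending to one, since $N\pi_s(sU>\log N)\le\pi(sU>\log N)/z_-$.
- The part with $(1-\varepsilon)\log N<sU\le\log N$ is non-negative, with mean $\{O(\varepsilon)+o(1)\}(\log N)^{-\kappa}$.
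- The remaining part has mean $1-\pi(sU>(1-\varepsilon)\log N)$ and variance $O(N^{-\varepsilon})$.

Since $\pi(U>u)\sim c_0u^{-\kappa}/\kappa$, letting $\varepsilon\to0$ gives the result. ∎

## 7 Summary

When the perfect algorithm never stops, the practical algorithm follows its ladder for any fixed number of stages. Under polynomial tails it later takes longer steps, whose weights have infinite variance although their empirical ESS equals $\alpha$. These steps let it stop, and they also make it underestimate $Z$. Capping each step at half the remaining distance removes the deficit at the scale $N^{-1/2}$.

The results have three limitations. First, the triple logarithm grows so slowly that Theorem 6.1 identifies the sign and order of the error but should not be used as a numerical correction. Second, the rates rely on (A2), and we do not know them for a bounded number of Metropolis–Hastings steps. Third, we do not know whether the condition $p>k$ in Theorem 4.1 can be dropped, or whether that theorem extends to proposals tuned on the particles.
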